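# Does Bandlimiting Limit Shallow Neural Networks? A Disproof and a Short Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sonoda, Cao, Wang and Liang (2023) state that a shallow network with bounded hidden weights has squared error at least the energy of the target's ridgelet spectrum outside the parameter domain. We do not give a simpler proof of this theorem, because it is false as stated. It fails for every activation it allows and every nonzero target, and one counterexample uses a single neuron. We then prove a corrected theorem in a few lines. For uniformly sampled hidden parameters and ridge-regularized output weights, the claimed bound holds in expectation at every width, up to a factor whose best value we determine. This factor is 1 for penalties at least 2 and tends to 0 with the penalty. We also recover the two claimed regimes in the bandwidth $\lambda$. The $\lambda^m$ estimate holds for each target, and the $\lambda^{-2s}$ rate holds for worst-case Sobolev targets when the output weights are constrained.

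## 1. Introduction

Freezing the hidden layer turns the training of a shallow network into linear regression. In practice the outcome depends strongly on the range from which the hidden weights are drawn, so it is natural to ask whether a narrow range restricts what the network can approximate.

Let $\Omega\subset\mathbb R^m$ be a nonempty bounded open set with smooth boundary, and let $K=\overline\Omega$. A *bandlimited network* on $K$ has the form
$$
g_d(x)=\sum_{j=1}^d c_j\,\sigma(a_j\cdot x-b_j),\qquad (a_j,b_j)\in V:=B_\lambda\times V_b ,
$$
where $B_\lambda=\{a:|a|\le\lambda\}$, $0<\lambda<\infty$, and $V_b\subset\mathbb R$ is a Borel set. It is fitted to a target $f$ as follows.

- **Step I:** Choose the $d$ hidden parameters in $V$.
- **Step II:** Choose the $c_j$ to minimize the $L^2(K)$ error $\|f-g_d\|$.

Write $S$ for the integral representation, $R=S^*$ for the ridgelet transform, and $\tau(f)=\|R[f]\|_{L^2(V^c)}^2$ for the *ridgelet tail* (see Section 2). The main theorem of Li et al. (2023, Theorem 3) is the following.

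**Claim.** *If $\sigma$ is bounded and self-admissible and $f\in H^s(\Omega)$ with $s>1/2$, then*
$$
\|f-g_d\|^2\ \overset{\rm(A)}{\ge}\ \inf_{\mu\in\mathcal M(V)}\|f-S[\mu]\|^2\ \overset{\rm(B)}{\ge}\ \tau(f)\ \overset{\rm(C)}{=}\ L(\lambda),
$$
$$
L(\lambda)=\|f\|^2-\begin{cases}C_1\lambda^m,&\lambda<\vartheta,\\[2pt] C_2\left(\frac{2s+m}{2sm}\vartheta^{-2s}-\frac1{2s}\lambda^{-2s}\right),&\lambda\ge\vartheta,\end{cases}
$$
*and $L(\lambda)\to0$ as $\lambda\to\infty$.*

Here $C_1,C_2,\vartheta$ are constants determined by $f,\sigma,s,m,V_b$, whose values will not matter. The further hypothesis there, that the neurons are uniformly bounded in $L^2(K)$, is automatic for bounded $\sigma$. The introduction of that paper states a variant with $V_b=[-\lambda,\lambda]$ and with $\ge$ in (C).

Inequality (A) is immediate. We show that (B) and (C) both fail, and we give replacements.

**Main Theorem (simplified).** *Let $\sigma$ be bounded and self-admissible, and let $0\ne f\in L^2(K)$.*

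1. *Suppose that $V_b=\mathbb R$, or that $V_b=[-\lambda,\lambda]$ with $\lambda$ sufficiently large (any $\lambda>0$ if $\sigma$ is real-analytic). Then the infimum over all bandlimited networks satisfies*
$$\inf\|f-g_d\|^2=0<\tau(f).$$
2. *Suppose that $0<|V|<\infty$, that Step I samples independently and uniformly, and that Step II minimizes $\|f-g_d\|^2+\beta\frac d{|V|}\sum_jc_j^2$ with $\beta>0$. Then, for every $d$,*
$$
\mathbb E\|f-g_d\|^2\ge\kappa(\beta)\,\tau(f),\qquad 
\kappa(\beta):=\begin{cases}\dfrac{27\beta^2}{4(1+\beta)^3},&\beta<2,\\[6pt]1,&\beta\ge2,\end{cases}
$$
*and the factor $\kappa(\beta)$ is best possible.*

**Remarks on scope.** Part 1 includes all nonzero targets in $C_c^\infty(\Omega)$, so it does not depend on how $H^s(\Omega)$ is defined at the boundary. Part 2 adds hypotheses to the Claim, and part 1 shows that some addition is unavoidable. No result of Li et al. is used in the proofs.

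**Notation.** Targets, activations and weights are real. Functions on $K$ are extended by zero. The unmarked norm and inner product are those of $L^2(K)$. We write $|V|$ for Lebesgue measure, $v_m=|B_1|$, $\|\sigma\|_\infty=\sup|\sigma|$, and $\sigma_{a,b}(x)=\sigma(a\cdot x-b)$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $\sigma^\sharp$ is its one-dimensional, distributional counterpart. Finally, $\|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\widehat f(\xi)|^2d\xi$.

## 2. Integral Representation and Ridgelet Transform

We need two essentially classical propositions. Both are proved in Appendix A.

### 2.1 Integral Representation of Neural Nets

Let $\mathcal M(V)$ be the space of finite signed Borel measures on $V$. For $\mu\in\mathcal M(V)$ put
$$S[\mu](x)=\int\sigma(a\cdot x-b)\,d\mu(a,b),\qquad x\in K.$$
Finite networks correspond to finitely supported measures, which gives (A).

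### 2.2 Admissibility Condition

Throughout, $\sigma$ is a bounded Borel function that is *self-admissible*. This means that $\sigma^\sharp$ is a locally integrable function and that
$$
w(z):=(2\pi)^{m-1}\int_{|\omega|<z}|\sigma^\sharp(\omega)|^2|\omega|^{-m}d\omega
$$
increases to $1$ as $z\to\infty$. For example, a suitable multiple of the $n$-th derivative of a Gaussian qualifies when $2n+1>m$, and it has $w(z)=O(z^{2n+1-m})$.

### 2.3 Ridgelet Transform

For $f\in L^2(K)$ put $R[f](a,b)=\langle f,\sigma_{a,b}\rangle$.

**Proposition 1 (Energy in a band).** *For $0<\lambda\le\infty$,*
$$
\|R[f]\|_{L^2(B_\lambda\times\mathbb R)}^2=(2\pi)^{-m}\int|\widehat f(\xi)|^2\bigl(1-w(|\xi|/\lambda)\bigr)d\xi. \tag{1}
$$

The case $\lambda=\infty$ says that $R:L^2(K)\to L^2(\mathbb R^{m+1})$ is an isometry. Subtracting (1) from $\|f\|^2$ gives
$$
\tau(f)\ge(2\pi)^{-m}\int|\widehat f(\xi)|^2\,w(|\xi|/\lambda)\,d\xi,\quad\text{with equality if }V_b=\mathbb R. \tag{2}
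$$
For a square-integrable density $\gamma$ we set $S[\gamma]=R^*\gamma$. By Fubini's theorem this agrees with Section 2.1 when $\gamma$ is also integrable. On square-integrable densities $S$ is a contraction, and $S[R[f]]=f$.

The second proposition uses a mild condition.

> **(N)** $V_b$ contains an open interval $I$ on which $b\mapsto\sigma(-b)$ is not almost everywhere equal to a polynomial.

A bounded polynomial is constant, and constants are not self-admissible. Hence (N) always holds for $V_b=\mathbb R$. It follows that (N) holds for $V_b=[-\lambda,\lambda]$ once $\lambda$ is large, and for every $\lambda>0$ if $\sigma$ is real-analytic.

**Proposition 2 (Uniqueness from a band).** *Assume (N). If $h\in L^2(K)$ and $R[h]=0$ almost everywhere on $V$, then $h=0$.*

### 2.4 Proof Idea

For an orthonormal basis, truncating an expansion gives the best approximation by the retained elements. Neurons are highly redundant, and those inside $V$ can imitate those outside if the output weights are large enough. This is why (B) fails. Once the output weights are controlled, the Cauchy–Schwarz inequality bounds $\langle f,g_d\rangle=\sum_jc_jR[f](a_j,b_j)$ by the spectrum inside $V$, and a lower bound on the error follows.

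## 3. Main Results

The theorems below are proved in Appendix B. The first disproves (B).

**Theorem 1 (The tail is not a lower bound).** *Let $0\ne f\in L^2(K)$.*

*(a) For every $\lambda$ and $V_b$, we have $\tau(f)>0$.*

*(b) Under (N), finite networks with hidden parameters in $V$ are dense in $L^2(K)$. In particular, $\inf_{\mu\in\mathcal M(V)}\|f-S[\mu]\|=0$.*

*(c) If also $|V|<\infty$ and $(a_j,b_j)_{j\ge1}$ are independent and uniform on $V$, then the least-squares error $\|f-g_d\|$ tends to $0$ almost surely as $d\to\infty$.*

A positive lower bound that is independent of the width must therefore restrict the output weights. To treat finite and infinite widths together, we consider networks $g=S[\gamma\nu]$ with $\gamma\in L^2(\nu)$, in either of two settings. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

- **Finite width.** Here $0<|V|<\infty$, the $(a_j,b_j)$ are independent and uniform on $V$, and $\nu=\frac{|V|}d\sum_{j=1}^d\delta_{(a_j,b_j)}$. Thus $c_j=\frac{|V|}d\gamma(a_j,b_j)$ and $\|\gamma\|_\nu^2=\frac d{|V|}\sum_jc_j^2$.
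- **Infinite width.** Here $\nu$ is Lebesgue measure on $V$, so $g=R^*(1_V\gamma)$.

For $f\ne0$, let
$$t=\|R[f]\|_{L^2(V)}^2/\|f\|^2\in[0,1]$$
be the fraction of energy inside $V$, so that $\tau(f)=(1-t)\|f\|^2$. In both settings,
$$
\langle h,g\rangle=\langle R[h],\gamma\rangle_\nu\quad\text{for all }h\in L^2(K),\qquad \mathbb E\|R[f]\|_\nu^2=t\|f\|^2. \tag{3}
$$

**Theorem 2 (Corrected lower bounds).** *Let $0\ne f\in L^2(K)$, and let the width be finite or infinite.*

*(a) If $\gamma$ is chosen by any measurable rule with $\|\gamma\|_\nu\le M\|f\|$, then*
$$\mathbb E\|f-g\|^2\ge(1-M\sqrt t)_+^2\,\|f\|^2 .$$

*(b) If $\gamma$ minimizes $\|f-g\|^2+\beta\|\gamma\|_\nu^2$ with $\beta>0$, then*
$$\mathbb E\|f-g\|^2\ge\frac{\|f\|^2}{(1+t/\beta)^2}\ge\kappa(\beta)\,\tau(f).$$

*(c) For each $\sigma$, $\Omega$ and $\beta$, no factor larger than $\kappa(\beta)$ is valid in (b) for all finite widths, all $f\in C_c^\infty(\Omega)$ and all domains $V=B_\lambda\times[-\lambda,\lambda]$.*

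The last theorem describes what remains of (C).

**Theorem 3 (Dependence on the bandwidth).** *Let $0<s<\infty$.*

*(a) If $|V_b|<\infty$, then every $f\in L^2(K)$ satisfies*
$$\tau(f)\ge\|f\|^2-v_m|V_b|\,\|\sigma\|_\infty^2\,\|f\|_{L^1(K)}^2\,\lambda^m .$$

*(b) For each $M>0$ there is $c=c(\sigma,\Omega,s,M)>0$ with the following property. For each $\lambda\ge1$ there is a nonzero $f\in C_c^\infty(\Omega)$ such that every network in Theorem 2(a) satisfies*
$$\mathbb E\|f-g\|^2\ge c\,\lambda^{-2s}\|f\|_{H^s}^2 .$$

*(c) Let $V_b=\mathbb R$, suppose that $w(z)=o(z^{2s})$ as $z\to0$, and let $f\in L^2(K)$ have $\|f\|_{H^s}<\infty$. The infinite network with $\gamma=R[f]|_V$ satisfies $\|\gamma\|_\nu\le\|f\|$ and*
$$\|f-g\|^2\le\tau(f)\le C(\sigma,s,m)\,\lambda^{-2s}\|f\|_{H^s}^2 .$$
*Moreover, $\tau(f)=o(\lambda^{-2s})$ as $\lambda\to\infty$ with $f$ fixed.*

In the setting of (c), the worst-case rate in (b) is thus optimal for every $M\ge1$.

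Part (c) also disproves (C), even with $\ge$ in place of equality. Indeed, for $f\ne0$ the assertion $L(\lambda)\to0$ forces $C_2>0$ and $L(\lambda)=\frac{C_2}{2s}\lambda^{-2s}$ for $\lambda\ge\vartheta$. For a Gaussian derivative with $2n+1-m>2s$, this exceeds $\tau(f)$ for all large $\lambda$.

### 3.1 Technical Remarks

**Where the earlier proof breaks.** Step 2 in Appendix C.1 of Li et al. treats a minimizer $\mu^*$ as both supported in $V$ and orthogonal to $\ker S$. However, $(\ker S)^\perp$ is the range of the isometry $R$, and by Theorem 1(a) no nonzero element of that range is supported in $V$. The conclusion of that step, $\|S[\mu^*]\|\le\|S[1_VR[f]]\|$, is false. For a nonzero target $f=\sigma_{a,b}|_K$ with $(a,b)\in V$, the left side is $\|f\|$ and the right side is at most $\sqrt t\,\|f\|<\|f\|$. Separately, the derivation of (C) treats $|R[f](a,b)|$ as a function of $a$ times a function of $b$, which an upper bound independent of $b$ does not justify.

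**Bandlimiting versus shrinkage.** Ridge regression is biased even without a band limit, and Theorem 2(b) includes that bias. Theorem 2(a) with $M=1$ isolates the effect of the band. Without a band limit, $\gamma=R[f]$ meets this budget and represents $f$ exactly. With a band limit, the inequality $1-\sqrt t\ge(1-t)/2$ gives
$$\mathbb E\|f-g\|^2\ge\frac{\tau(f)^2}{4\|f\|^2}>0 .$$

**Role of randomness.** Sampling enters Theorem 2(a) and (b) only through the expectation in (3). For arbitrary distinct hidden parameters, part (a) and the first inequality of part (b) hold deterministically, with $t$ replaced by $\|R[f]\|_\nu^2/\|f\|^2$.

## 4. Related Work and Further Remarks

Universal approximation with bounded hidden weights goes back to Stinchcombe and White (1990) and Hornik (1993). Theorem 1(b) is a version of their results and is not new. Our proof uses the smoothing and differentiation argument of Leshno et al. (1993); see also Pinkus (1999, Section 3). Universality of randomly sampled neurons is studied by Huang et al. (2006), Sun et al. (2018) and Darges (2026). We are not aware of an earlier account of the conflict between such results and the Claim.

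The ridgelet transform is due to Murata (1996), Rubin (1998) and Candès (1999). Proposition 1 is the usual Plancherel computation, as in Sonoda and Murata (2017), with the restriction $|a|\le\lambda$ retained. The null space of $S$ is analyzed by Sonoda et al. (2021b). Our normalization of the ridge penalty is that of Sonoda et al. (2021a), who identify the limiting minimizer for periodic activations. The idea of measuring a band limit by $\tau(f)$, and the two regimes in $\lambda$, come from Li et al. (2023).

Theorem 2(a) uses a standard correlation argument; compare Kůrková et al. (1998). The lower bounds of Yehudai and Shamir (2019) likewise involve the size of the output weights. The resolvent formula for the ridge residual is standard (see Bach, 2017), and our use of eigenfunctions of a concentration operator follows Slepian and Pollak (1961). What we add is the disproof, the optimal factor $\kappa(\beta)$, and the corrected form of the two regimes.

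## 5. Numerical Example

The following counterexample can be checked by hand. Take $m=1$, $K=[-1,1]$, $V=[-1,1]^2$, and
$$
\sigma(u)=\frac{u\,e^{-u^2/2}}{\sqrt{2\pi}},\qquad f(x)=1-x^2 .
$$
Then $\sigma^\sharp(\omega)=-i\omega e^{-\omega^2/2}$ and $\int|\omega|e^{-\omega^2}d\omega=1$, so $\sigma$ is self-admissible. The zero extension of $f$ lies in $H^1(\mathbb R)$. We have $\|\sigma\|_\infty^2=1/(2\pi e)$, $\|f\|^2=16/15$ and $\|f\|_{L^1}=4/3$. Theorem 3(a) gives
$$
\tau(f)\ge\frac{16}{15}-\frac{32}{9\pi e}>0.65 .
$$
The single neuron $(a_1,b_1)=(0,-\tfrac12)\in V$ is a nonzero constant. Step II therefore returns the mean of $f$, namely $g_1=2/3$, and
$$
\|f-g_1\|^2=\frac{16}{15}-\frac89=\frac8{45}<0.18<\tau(f).
$$
By continuity, all hidden parameters near $(0,-\tfrac12)$ also violate the Claim.

The simulations of Li et al. with the sigmoid activation do not conflict with Theorem 1, since they use finite widths and finite precision. Zhang et al. (2023) study how ill-conditioning prevents shallow networks from fitting high frequencies. That is a plausible source of the reported error plateaus, but we have not tested it.

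## 6. Conclusion and Discussion

Under condition (N), bounding the hidden parameters does not remove universal approximation on a compact domain, so the Claim cannot be proved at its stated strength. Its intended message survives when the output weights are also controlled. The ridgelet tail then gives a width-independent lower bound, by the Cauchy–Schwarz and Jensen inequalities. Theorem 2(a) applies to any training rule that respects the budget. Theorem 2(b) concerns the population loss, and we have not treated its finite-sample version.

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Candès, E. J. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 197–218.
- Darges, J. E. (2026). On high probability of universal approximation in random basis expansions with non-continuous weight sampling. arXiv:2607.16551.
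- Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks* 6, 1069–1072.
- Huang, G.-B., Chen, L., and Siew, C.-K. (2006). Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Trans. Neural Networks* 17, 879–892.
- Kůrková, V., Savický, P., and Hlaváčková, K. (1998). Representations and rates of approximation of real-valued Boolean functions by neural networks. *Neural Networks* 11, 651–659.
- Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.
- Li, M., Sonoda, S., Cao, F., Wang, Y. G., and Liang, J. (2023). How powerful are shallow neural networks with bandlimited random weights? *ICML*. arXiv:2008.08427.
- Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9, 947–956.
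- Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 143–195.
- Rubin, B. (1998). The Calderón reproducing formula, windowed X-ray transforms, and Radon transforms in $L^p$-spaces. *J. Fourier Anal. Appl.* 4, 175–197.
- Slepian, D., and Pollak, H. O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell Syst. Tech. J.* 40, 43–63.
- Sonoda, S., and Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.* 43, 233–268.
- Sonoda, S., Ishikawa, I., and Ikeda, M. (2021a). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. *AISTATS*. arXiv:2007.03441.
- Sonoda, S., Ishikawa, I., and Ikeda, M. (2021b). Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770.
- Stinchcombe, M., and White, H. (1990). Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *IJCNN*.
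- Sun, Y., Gilbert, A., and Tewari, A. (2018). On the approximation properties of random ReLU features. arXiv:1810.04374.
- Yehudai, G., and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zhang, S., Zhao, H., Zhong, Y., and Zhou, H. (2023). Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

## Appendix A. Proofs for Propositions

### A.1 Proposition 1

Fix $a$. The function $R[f](a,\cdot)$ is the convolution of $\sigma(-\,\cdot)$ with a compactly supported finite measure, namely the image of $f\,dx$ under $x\mapsto a\cdot x$. Its Fourier transform is therefore $\widehat f(\omega a)\,\overline{\sigma^\sharp(\omega)}$. Plancherel's theorem gives the following equality in $[0,\infty]$:
$$
\int|R[f](a,b)|^2db=\frac1{2\pi}\int|\widehat f(\omega a)|^2|\sigma^\sharp(\omega)|^2d\omega .
$$
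Integrate over $|a|\le\lambda$, apply Tonelli's theorem, and substitute $\xi=\omega a$ for $\omega\ne0$. The right side becomes
$$
\frac1{2\pi}\int|\widehat f(\xi)|^2\int_{|\omega|\ge|\xi|/\lambda}\frac{|\sigma^\sharp(\omega)|^2}{|\omega|^m}\,d\omega\,d\xi ,
$$
which is the right side of (1). ∎

### A.2 Proposition 2

Fix a multi-index $\alpha$ and put $k=|\alpha|$. By (N), the $k$-th distributional derivative of $\sigma(-\,\cdot)$ is nonzero on $I$. So there is $\varphi\in C_c^\infty(I)$ such that the smooth function $\psi=\sigma*\varphi$ satisfies
$$\psi^{(k)}(0)=\int\sigma(-b)\varphi^{(k)}(b)\,db\ne0 .$$
The function
$$F(a)=\int_Kh(x)\psi(a\cdot x)\,dx=\int R[h](a,b)\varphi(b)\,db$$
is smooth and vanishes almost everywhere on $B_\lambda$. Hence
$$0=\partial^\alpha F(0)=\psi^{(k)}(0)\int_Kh(x)x^\alpha dx .$$
Thus $h$ is orthogonal to all polynomials. These are dense in $L^2(K)$, so $h=0$. ∎

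## Appendix B. Proofs for Theorems

### B.1 Theorem 1

(a) Since $f$ is nonzero and compactly supported, $\widehat f$ is real-analytic and vanishes on no nonempty open set. Also $w(|\xi|/\lambda)\ge1/2$ for all large $|\xi|$. The right side of (2) is therefore positive.

(b) If $h$ is orthogonal to $\sigma_{a,b}$ for all $(a,b)\in V$, then $h=0$ by Proposition 2. Hence these neurons span a dense subspace.

(c) Let $\Sigma$ be the support of the law of $\sigma_{a_1,b_1}$ in the separable space $L^2(K)$. Then $\sigma_{a,b}\in\Sigma$ for almost every $(a,b)\in V$, so $\Sigma$ spans a dense subspace by Proposition 2. Fix a countable base of open sets. Each member that meets $\Sigma$ has positive probability, so almost surely the sampled neurons visit all such members. Their closure then contains $\Sigma$, and their span is dense. ∎

### B.2 Theorem 2

By homogeneity assume $\|f\|=1$, and put $r=f-g$.

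(a) By (3) and Cauchy–Schwarz,
$$\|r\|\ge\langle f,r\rangle=1-\langle R[f],\gamma\rangle_\nu\ge1-M\|R[f]\|_\nu .$$
Take expectations, and use $\mathbb E\|R[f]\|_\nu\le\sqrt t$ and $\mathbb E\|r\|^2\ge(\mathbb E\|r\|)^2$.

(b) The objective is a continuous, strongly convex quadratic, and its minimizer satisfies $\beta\gamma=R[r]$ in $L^2(\nu)$. By (3), $\langle r,g\rangle=\beta\|\gamma\|_\nu^2$. Hence
$$\|r\|^2+\beta\|\gamma\|_\nu^2=\langle r,f\rangle\le\|r\| .$$
Cauchy–Schwarz now gives
$$
1=\bigl(\langle f,r\rangle+\langle R[f],\gamma\rangle_\nu\bigr)^2
\le\Bigl(1+\frac{\|R[f]\|_\nu^2}\beta\Bigr)\bigl(\|r\|^2+\beta\|\gamma\|_\nu^2\bigr)
\le\Bigl(1+\frac{\|R[f]\|_\nu^2}\beta\Bigr)\|r\| .
$$
The function $u\mapsto(1+u/\beta)^{-2}$ is convex on $[0,\infty)$, so Jensen's inequality and (3) yield $\mathbb E\|r\|^2\ge(1+t/\beta)^{-2}$.

Finally, on $[0,1]$ the derivative of $(1-u)(1+u/\beta)^2$ has the sign of $2-\beta-3u$. The maximum is thus attained at $u=(2-\beta)_+/3$, and
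$$\max_{0\le u\le1}(1-u)(1+u/\beta)^2=1/\kappa(\beta). \tag{4}$$
Since $\tau(f)=1-t$, the second inequality follows.

(c) Define the positive operator $T_\nu h=\int\langle h,\sigma_{a,b}\rangle\,\sigma_{a,b}\,d\nu$ on $L^2(K)$. The equation $\beta\gamma=R[r]$ gives
$$r=(\mathrm{Id}+T_\nu/\beta)^{-1}f,$$
and this inverse is a contraction. Write $T_\lambda$ for $T_\nu$ when $\nu$ is Lebesgue measure on $V_\lambda=B_\lambda\times[-\lambda,\lambda]$. This operator has a bounded kernel, so it is compact, and
$$\|T_\lambda-T_{\lambda'}\|_{\rm op}\le|K|\,\|\sigma\|_\infty^2\,\bigl||V_\lambda|-|V_{\lambda'}|\bigr| .$$
Its largest eigenvalue is therefore continuous in $\lambda$ and tends to $0$ as $\lambda\to0$. It tends to $1$ as $\lambda\to\infty$, because $\langle T_\lambda h,h\rangle=\|R[h]\|_{L^2(V_\lambda)}^2$ increases to $\|h\|^2$.

Given $u\in(0,1)$, we can thus choose $\lambda$ and a unit vector $f$ with $T_\lambda f=uf$. Then $\tau(f)=1-u$, and the residual at infinite width is $r_\infty=f/(1+u/\beta)$. The residual $r_d$ at width $d$ satisfies
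$$r_d-r_\infty=\beta^{-1}(\mathrm{Id}+T_\nu/\beta)^{-1}(T_\lambda-T_\nu)r_\infty .$$
Here $T_\nu r_\infty$ is an average of $d$ independent, identically distributed bounded vectors with mean $T_\lambda r_\infty$. Hence $\mathbb E\|r_d-r_\infty\|^2=O(1/d)$, and
$$\frac{\mathbb E\|r_d\|^2}{\tau(f)}\longrightarrow\frac1{(1-u)(1+u/\beta)^2}\qquad(d\to\infty).$$
By (4), the infimum of this limit over $u\in(0,1)$ is $\kappa(\beta)$. Both $(\mathbb E\|r_d\|^2)^{1/2}$ and $\tau(f)^{1/2}$ are $1$-Lipschitz functions of $f\in L^2(K)$. Since $C_c^\infty(\Omega)$ is dense, smooth compactly supported targets give the same infimum. ∎

### B.3 Theorem 3

(a) Insert $|R[f]|\le\|\sigma\|_\infty\|f\|_{L^1(K)}$ and $|V|=v_m|V_b|\lambda^m$ into $\tau(f)=\|f\|^2-\|R[f]\|_{L^2(V)}^2$.

(b) Fix an open ball in $\Omega$ with center $x_0$ and radius $\rho$. Take $\chi\in C_c^\infty(\{|x|<\rho\})$ with unit $L^2(\mathbb R^m)$ norm. For $A\ge1$ put
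$$f(x)=(A\lambda)^{m/2}\chi\bigl(A\lambda(x-x_0)\bigr).$$
Then $f\in C_c^\infty(\Omega)$, $\|f\|=1$ and $\|f\|_{H^s}\le(A\lambda)^s\|\chi\|_{H^s}$. By (1),
$$t\le(2\pi)^{-m}\int|\widehat\chi(\eta)|^2\bigl(1-w(A|\eta|)\bigr)d\eta .$$
The right side is independent of $\lambda$ and $V_b$, and it tends to $0$ as $A\to\infty$ by dominated convergence. Fix $A$ so that it is at most $1/(4M^2)$. Theorem 2(a) gives
$$\mathbb E\|f-g\|^2\ge\frac14\ge\frac{\lambda^{-2s}\|f\|_{H^s}^2}{4A^{2s}\|\chi\|_{H^s}^2}.$$

(c) Since $R$ is an isometry, $\|\gamma\|_\nu\le\|f\|$. Since $f-g=S[1_{V^c}R[f]]$ and $S$ is a contraction, $\|f-g\|^2\le\tau(f)$. The function $q(z)=w(z)/z^{2s}$ is bounded on $(0,\infty)$ and tends to $0$ as $z\to0$. The equality case of (2) reads
$$\lambda^{2s}\tau(f)=(2\pi)^{-m}\int|\xi|^{2s}|\widehat f(\xi)|^2\,q(|\xi|/\lambda)\,d\xi .$$
This is at most $(2\pi)^{-m}(\sup q)\|f\|_{H^s}^2$, and it tends to $0$ as $\lambda\to\infty$ by dominated convergence. ∎
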